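\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{cite}
\newtheorem{proposition}{Proposition}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bs}{\mathbf{s}}

\begin{document}

\title{A Short Proof of the Approximation Guarantee for Scalable Network-Aware Multi-Agent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The scalable network-aware (SNA) framework of Xu, Zheng and Qu trains each actor in a network using only the truncated critics within $\kappa$ hops. Its main theorem says that, under $(c,\rho)$-exponential decay, this changes the actor's Kullback--Leibler (KL) objective by at most $2c\rho^{\kappa+1}$. We derive the theorem from one identity: up to an additive constant, the log-ratio of the two target densities is the average truncation error of all the critics. The proof needs no intermediate target, no separate error estimate for distant agents, and no estimate of a partition function. It also recovers the finer constant that appears inside the original proof. An explicit networked example shows that the factor $2$ cannot be lowered.
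\end{abstract}

\section{Introduction}
\IEEEPARstart{V}{oltage} control in a grid with many inverters is a natural task for multi-agent reinforcement learning, since each inverter acts on its own measurements while all of them share one goal. Under centralized training and decentralized execution (CTDE), however, every critic reads the observations and actions of the whole network, which becomes impractical as the network grows.

Qu, Wierman and Li \cite{qwl} showed that the influence of distant agents on an individual Q-function decays exponentially, so that critics and policy gradients can be truncated to $\kappa$-hop neighborhoods. This approach has been developed for entropy-regularized policy iteration \cite{lpi}, continuous spaces \cite{wang}, and finite-sample average-reward learning \cite{zmsw}. Xu, Zheng and Qu \cite{xzq} combined it with soft actor-critic \cite{sac} in their scalable network-aware (SNA) framework for voltage control. Their main theorem \cite[Proposition~2]{xzq} bounds the gap between the CTDE and SNA actor objectives by $2c\rho^{\kappa+1}$.

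The proof in \cite{xzq} is the only earlier one that we know of. It treats the passage from CTDE to SNA as two approximations: the distant critics are discarded, and then the nearby critics are truncated. Each step has its own error estimate and its own comparison of partition functions.

In this paper, we truncate all the critics first, after which discarding the distant ones costs nothing. Both ideas that we use have precedents. The fact that a distant truncated critic does not involve the local action underlies the truncated policy gradient of \cite[Lemma~3(b)]{qwl}. The fact that a log-ratio of probability densities is bounded by the length of its range is known in differential privacy, where Durfee and Rogers \cite{dr} use it in connection with the exponential mechanism of McSherry and Talwar \cite{mt}; see also \cite[Lemma~2.1]{ddr}. Each fact takes one sentence to prove, and our proofs invoke no cited result.

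This paper makes two contributions:
\begin{enumerate}
\item The guarantee of \cite{xzq} is proved at full strength from a single identity.
\item Its constant $2$ is shown to be the best possible over networked Markov decision processes (MDPs).
\end{enumerate}

Section II fixes the model, and Section III recalls the critics and the actor objectives. Section IV states the guarantee and compares the two proofs. Section V gives the extremal example, and Section VI concludes. The main proof is in Appendix A.

\section{Problem Formulation}
We use the networked MDP of \cite{qwl,xzq}. The agents $\cN=\{1,\dots,N\}$ are the vertices of an undirected graph, and $\cN_j^\kappa$ is the set of agents at distance at most $\kappa$ from $j$. Because distance is symmetric,
\begin{equation}\label{sym}
j\in\cN_i^\kappa\iff i\in\cN_j^\kappa .
\end{equation}
Agent $j$ has a state $\bs_j$, sees a part $\bo_j$ of that state, and independently draws an action $\ba_j$ from a localized policy $\pi_j(\cdot|\bo_j)$. The transition law is
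\begin{equation}\label{trans}
P(\bs_{t+1}|\bs_t,\ba_t)=\prod_{j=1}^N P_j(\bs_{j,t+1}|\bs_{\cN_j^1,t},\ba_{j,t}).
\end{equation}
Write $\bz_j=(\bo_j,\ba_j)$ and $\bz=(\bz_1,\dots,\bz_N)$, and let $\bz_S$ denote the components indexed by $S\subset\cN$. For local rewards $r_j$ and a discount factor $\gamma\in(0,1)$, the individual Q-functions of the joint policy are
\begin{equation}
Q_j(\bz)=\mathbb{E}\Big[\sum_{t=0}^\infty\gamma^t r_j(\bz_{j,t})\,\Big|\,\bz_{\cN,0}=\bz\Big].
\end{equation}
All functions are assumed measurable and real-valued.

\section{Preliminaries}
This section recalls the hypotheses of the guarantee and the two quantities that it compares.

\subsection{Exponential Decay and Truncated Critics}
The $(c,\rho)$-\textbf{exponential decay property} requires that, for every localized policy, agent $j$ and radius $\kappa\ge0$,
\begin{equation}\label{decay}
|Q_j(\bz)-Q_j(\bz')|\le c\rho^{\kappa+1}
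\quad\text{if }\bz_{\cN_j^\kappa}=\bz'_{\cN_j^\kappa}.
\end{equation}
From now on, fix a policy and a radius $\kappa$, and put
\[
\varepsilon=c\rho^{\kappa+1}.
\]
A \emph{truncated critic} $\hat Q_j$ is a function of $\bz_{\cN_j^\kappa}$ alone. The accuracy asked of these critics is
\begin{equation}\label{trunc}
|Q_j(\bz)-\hat Q_j(\bz_{\cN_j^\kappa})|\le\varepsilon
\quad\text{for all } j \text{ and } \bz.
\end{equation}

Conditions \eqref{decay} and \eqref{trunc} are equations (5) and (7) of \cite{xzq}, and they are the hypotheses of its main theorem. The following known result explains when they are met.

\begin{proposition}[after {\cite[Lemmas 2(a) and 3(a)]{qwl}}]\label{background}
(a) If $\bo_j=\bs_j$ for all $j$, and each $r_j$ takes values in an interval of length $\overline r$, then \eqref{decay} holds with $c=\overline r/(1-\gamma)$ and $\rho=\gamma$.

(b) If \eqref{decay} holds and each $\hat Q_j$ is an average of $Q_j$ over the components outside $\cN_j^\kappa$, under any distribution, then \eqref{trunc} holds.
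\end{proposition}

The main proof does not use this proposition. For completeness, Appendix B gives the standard argument.

\subsection{CTDE and SNA Actor Objectives}
Fix an agent $i$. Given the observations $\bo$ and the other agents' actions $\ba_{-i}$, regard each critic as a function of the remaining variable $x=\ba_i$, and write $Q_j(x)$ and $\hat Q_j(x)$. The CTDE and SNA target densities are
\begin{align}
p(x)&=\frac1Z\exp\Big(\frac1N\sum_{j\in\cN}Q_j(x)\Big),\label{p}\\
\hat p(x)&=\frac1{\hat Z}\exp\Big(\frac1N\sum_{j\in\cN_i^\kappa}\hat Q_j(x)\Big).\label{phat}
\end{align}
Densities refer to a fixed measure on the action space, such as Lebesgue or counting measure. The partition functions $Z$ and $\hat Z$ are taken to be positive and finite, as they must be for the targets to exist. As in \cite{xzq}, the temperature is absorbed into the rewards.

For an arbitrary actor $\pi_{\phi_i}$, the two objectives are
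\begin{align}
J&=\mathbb{E}\big[\mathrm{D}_{\mathrm{KL}}(\pi_{\phi_i}(\cdot|\bo_i)\,\|\,p)\big],\\
\hat J&=\mathbb{E}\big[\mathrm{D}_{\mathrm{KL}}(\pi_{\phi_i}(\cdot|\bo_i)\,\|\,\hat p)\big].
\end{align}
Both expectations use the same law of $(\bo,\ba_{-i})$, which is arbitrary. Drawing $\bo$ from the replay buffer and $\ba_{-i}$ from the current policies gives objectives (14) and (16) of \cite{xzq}, as they are spelled out in that paper's appendix.

\section{Methods}
We now state the guarantee and explain why it has a short proof.

\subsection{Approximation Guarantee}

\begin{proposition}[Xu, Zheng and Qu \cite{xzq}]\label{main}
(a) If \eqref{trunc} holds, then $\hat J=J+\Delta$ for a real number $\Delta$ with
\[
|\Delta|\le 2c\rho^{\kappa+1}.
\]
(b) If \eqref{decay} also holds at the radius $\kappa$, then the factor $2$ can be replaced by $1+|\cN_i^\kappa|/N$.
\end{proposition}

In particular, if either objective is finite, then both are, and $|J-\hat J|\le2c\rho^{\kappa+1}$. Part (a) gives \cite[Proposition~2]{xzq}, and part (b) is the finer estimate reached in the appendix of \cite{xzq}. Neither part requires full observation. Both are proved in Appendix A.

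\subsection{Rationale}
The argument in \cite{xzq} passes through a third density, proportional to $\exp(\frac1N\sum_{j\in\cN_i^\kappa}Q_j)$. The exact critics of distant agents do depend on $x$, so this density generally differs from both $p$ and $\hat p$. The gap is therefore split into two integrals, and each is controlled by an oscillation bound and a comparison of partition functions.

With the two operations in the opposite order, the middle density is proportional to $\exp(\frac1N\sum_{j\in\cN}\hat Q_j)$. This is $\hat p$ itself, so one of the two approximations disappears. In the one that remains, all agents are treated alike and \eqref{trunc} applies directly. The partition functions only shift $\ln(p/\hat p)$ by a constant. We never compute that constant, because it is enough to know that one probability density cannot exceed another everywhere.

\section{Case Study}
An exactly solvable example shows that the short proof loses nothing in the constant. The example is a mathematical test case and does not model a power grid.

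\subsection{Settings}
Take a star with center $1$ and leaves $2,\dots,N$, where $N\ge3$, and let $i=1$ and $\kappa=1$. States are fully observed, with $s_2\in\{0,1\}$ and all other states in $\{-1,0,1\}$. Actions lie in $[0,1]$, with Lebesgue measure. For $\delta\in(0,1)$, let $\sigma=-1$ on $[0,\delta]$ and $\sigma=1$ on $(\delta,1]$. The dynamics are
\begin{equation}
\begin{gathered}
s_{1,t+1}=s_{2,t}\,\sigma(a_{1,t}),\qquad s_{2,t+1}=0,\\
s_{j,t+1}=s_{1,t}\quad(j\ge3),
\end{gathered}
\end{equation}
which have the form \eqref{trans}. The rewards are $r_1=r_2=0$ and $r_j=s_j$ for $j\ge3$.

All states vanish from time $3$ on. Hence, under every policy, $Q_1=Q_2=0$ and
\begin{equation}
Q_j=s_j+\gamma s_1+\gamma^2s_2\,\sigma(a_1)\qquad(j\ge3).
\end{equation}
The left side of \eqref{decay} is at most $2\gamma+2\gamma^2\le4\gamma$ at radius $0$, at most $\gamma^2$ at radius $1$, and zero at larger radii. So the $(16,\gamma/4)$-exponential decay property holds, and $\varepsilon=\gamma^2$.

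Truncate as in Proposition~\ref{background}(b), with the point mass that sets all outside components to zero. This gives $\hat Q_1=\hat Q_2=0$ and $\hat Q_j=s_j+\gamma s_1$ for $j\ge3$.

\subsection{Comparison of the Objectives}
Let the buffer hold a single observation with $s_2=1$, and put $\beta=(1-2/N)\varepsilon$. Then
\[
\hat p(x)=1,\qquad p(x)=\frac{e^{\beta\sigma(x)}}{\delta e^{-\beta}+(1-\delta)e^{\beta}}.
\]
For the actor that is uniform on $[0,\delta]$, both objectives are finite and
\begin{equation}
J-\hat J=\ln\big(\delta+(1-\delta)e^{2\beta}\big).
\end{equation}
As $\delta\to0$, this tends to $2(1-2/N)\varepsilon$. Since $N$ is arbitrary, Proposition~\ref{main}(a) fails with any absolute constant smaller than $2$, even when exponential decay is assumed as well.

\section{Conclusion}
The SNA actor objective involves only one approximation, namely the truncation of the critics, because leaving out the distant truncated critics does not change the target density. This observation reduces the guarantee of \cite{xzq} to one identity and the fact that both targets have total mass one. The resulting constant $2$ is optimal.

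\appendices
\section{Proof of Proposition \ref{main}}
\begin{proof}[Proof of (a)]
Fix $(\bo,\ba_{-i})$. For $j\notin\cN_i^\kappa$, \eqref{sym} gives $i\notin\cN_j^\kappa$, so $\hat Q_j(x)$ does not depend on $x$. Hence \eqref{p} and \eqref{phat} give
\begin{equation}\label{key}
h(x):=\ln\frac{p(x)}{\hat p(x)}=C+\frac1N\sum_{j=1}^N\big(Q_j(x)-\hat Q_j(x)\big),
\end{equation}
with $C$ independent of $x$. By \eqref{trunc}, the values of $h$ lie in $[C-\varepsilon,C+\varepsilon]$. This interval contains $0$, since otherwise one of the probability densities $p,\hat p$ would exceed the other everywhere. Thus $|h|\le2\varepsilon$. Averaging $\ln(\pi_{\phi_i}/\hat p)=\ln(\pi_{\phi_i}/p)+h$ over $x\sim\pi_{\phi_i}(\cdot|\bo_i)$ and then over $(\bo,\ba_{-i})$ gives $\hat J=J+\mathbb{E}[h]$, with $|\mathbb{E}[h]|\le2\varepsilon$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $m=|\cN_i^\kappa|$. Each of the $N-m$ summands in \eqref{key} with $j\notin\cN_i^\kappa$ is $Q_j(x)$ minus a constant, so by \eqref{decay} it ranges in an interval of length $\varepsilon$. The same argument therefore applies with an interval of length $(2m\varepsilon+(N-m)\varepsilon)/N=(1+m/N)\varepsilon$.
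\end{proof}

\section{Proof of Proposition \ref{background}}
\begin{proof}[Proof of (a)]
For $k\ge1$, by \eqref{trans} and the locality of the policies, the conditional law of $\bz_{\cN_j^{k-1},t+1}$ given $\bz_{\cN,t}$ depends only on $\bz_{\cN_j^{k},t}$. Start the process from two points that agree on $\cN_j^\kappa$. By induction on $t\le\kappa$, the law of $\bz_{\cN_j^{\kappa-t},t}$ is the same for both. The expected rewards of agent $j$ thus coincide up to time $\kappa$, and they differ by at most $\overline r$ at each later time. So the two Q-values differ by at most $\sum_{t>\kappa}\gamma^t\overline r=\overline r\gamma^{\kappa+1}/(1-\gamma)$.
\end{proof}

\begin{proof}[Proof of (b)]
The number $\hat Q_j(\bz_{\cN_j^\kappa})$ is an average of values $Q_j(\bz')$ with $\bz'_{\cN_j^\kappa}=\bz_{\cN_j^\kappa}$. By \eqref{decay}, each of them is within $\varepsilon$ of $Q_j(\bz)$.
\end{proof}

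\end{document}
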